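# On the Minimum Hitting Set of Bundles Problem with Online Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the MINIMUM HITTING SET OF BUNDLES problem (MHSB) consists of elements with costs and of sets of *bundles*, a bundle being a group of elements. One must buy a whole bundle from each set, and shared elements are paid once. Let $N$ bound the number of bundles in a set and $M$ the number of sets in which an element occurs. We determine, up to constant factors and for most values of these parameters, how well sharing can be exploited when the sets arrive online.

In adversarial order, no randomized algorithm beats $N(1-(1-1/N)^M)$, the offline ratio of Angel, Bampis and Gourvès. In uniformly random order the ratio becomes polylogarithmic. We give an exponential-time algorithm with competitive ratio
$$O\Big(\frac{\log N}{\log\log N}\Big(1+\frac{\log M}{\log\log N}\Big)\Big).$$
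The better of this algorithm and the greedy one is optimal up to a constant factor whenever $M\le 2^{\sqrt N}$. For instances of size $s$, the optimal random-order ratio with unrestricted running time is $\Theta((\log s/\log\log s)^2)$. We also turn, in polynomial time, any offline $\alpha$-approximation into an $O(\alpha\log N\log M)$-competitive random-order algorithm. Both algorithms work for all monotone submodular costs, with $M$ replaced by the number of sets.

## 1 Introduction

In MHSB, introduced by Angel, Bampis and Gourvès [2], there is a ground set $\mathcal E$ of elements with nonnegative costs. We write $C(X)$ for the total cost of $X\subseteq\mathcal E$. A *bundle* is any subset of $\mathcal E$. The input lists $m$ sets of bundles, repetitions being allowed. We say that $X$ *hits* a set $S$ if $b\subseteq X$ for some $b\in S$, and $OPT$ is the least cost of hitting all $m$ sets. Each set has at most $N\ge2$ bundles, and each element occurs in at most $M\ge2$ sets. The *size* of the instance is the sum of $1+|b|$ over all bundles of all sets. Logarithms are in base 2 unless indicated.

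We study the online version. The sets are revealed one per step. The algorithm must end each step owning a bundle of the current set. It may buy further elements, and it can never return any. It is *$R$-competitive* if its expected cost is at most $R\cdot OPT$ on every instance. In *adversarial order*, the instance and its order are fixed in advance by an adversary. In *random order*, the adversary fixes the instance and the order is a uniformly random permutation. Running time is unrestricted unless we say otherwise.

### 1.1 Applications and earlier work

The main application in [2] is MULTIPLE-QUERY OPTIMIZATION (MQO) [15]. A set is a database query, its bundles are the plans that answer it, and the elements are tasks whose results can be reused. A database system often has to answer a query before it sees the next one. The online problem measures how much sharing is lost for this reason.

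Offline, [2] obtains the ratio $N(1-(1-1/N)^M)=\Theta(\min\{N,M\})$ and shows that it equals the integrality gap of a natural linear program. MHSB is the minimum satisfying assignment problem for monotone formulas of depth three. It is therefore NP-hard to approximate within $2^{\log^{1-o(1)}s}$ on instances of size $s$ [6]. See [5] for approximation algorithms with polynomial ratios.

When all bundles are singletons we get online HITTING SET, or equivalently online SET COVER. With $n$ elements, the ratio $O(\log n\log m)$ is achievable in adversarial order [1], and no ratio polylogarithmic in $n$ alone is possible [7]. Gupta, Kehne and Levin [10] proved that random order allows the ratio $O(\log(mn))$, and that a logarithmic loss is necessary. Their method extends to covering integer programs and to non-metric facility location [10, 11]. This is the work closest to ours. Their polynomial-time algorithms round linear programs with logarithmic gap, whereas the program of [2] has gap $\Theta(\min\{N,M\})$.

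For general bundles, the online guarantees that we know of are $M$, by the greedy analysis of [2], and $N$, by the method of Koufogiannakis and Young [12].

### 1.2 Contribution

We first show that these two guarantees are essentially optimal in adversarial order. The ratio of [2] is a lower bound for every randomized online algorithm (Theorem 1).

Our main result is that random order changes the answer exponentially. For $N\ge4$ put
$$\Phi(N,M)=\frac{\log N}{\log\log N}\Big(1+\frac{\log M}{\log\log N}\Big).$$
We give an $O(\Phi(N,M))$-competitive algorithm for bundles of any size and arbitrary costs (Theorem 4). It needs to know $N$, but not $M$, $m$ or $OPT$. We prove that the optimal ratio is $\Theta(\min\{M,\Phi(N,M)\})$ whenever $M\le2^{\sqrt N}$. In terms of the size $s$ it is $\Theta((\log s/\log\log s)^2)$ (Theorem 5). In particular, the logarithmic bound of [10] does not extend to bundles.

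The algorithm takes exponential time. By [6], no polynomial-time algorithm can match it unless $NP\subseteq BPP$. However, the offline problem is the only computational obstacle. Calling an offline $\alpha$-approximation each time the number of sets doubles is $O(\alpha\log N\log M)$-competitive in random order (Theorem 3).

The key step is to describe a solution by few bundles at each scale of cost, and to charge each bit of the description at its own scale. Several ingredients have earlier sources. The principle that an arriving set lets us either learn or cover comes from [10]. We also use sample compression [13], the sampling lemma of [9], symmetrization [17], and exponential weights at several scales [3, 8]. Repeating requests geometrically in order to control a random order goes back to Meyerson [14].

### 1.3 Organization of the paper

Section 2 contains the lower bounds. Section 3 presents the algorithms, from the simplest to the optimal one, and then compares the bounds. Section 4 draws consequences for related problems, and Section 5 concludes.

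## 2 Lower bounds

Both lower bounds use a random instance. By Yao's principle it suffices to consider deterministic algorithms. We let them know the ground set in advance.

Take a complete $K$-ary tree of height $L$, and place $a$ private elements of cost 1 at each leaf. For a node $v$, let $E_v$ be the set of elements below $v$ and let $z_v$ be the number of leaves below $v$. Every node will receive a partition $\Pi_v$ of $E_v$ into $a$ parts of size $z_v$. At a leaf the parts are singletons.

A *random alignment* at an internal node $v$ is the following partition of $E_v$. Number the parts of each child's partition from 1 to $a$, uniformly at random and independently for each child. Then merge the parts that have the same number. We shall use one fact repeatedly.

**Remark 1.** Let $F$ be a fixed set of elements and let $b$ be a given part of a random alignment at $v$. Then $|b\cap F|/z_v$ is an average of $K$ independent variables in $[0,1]$, and its mean is $|F\cap E_v|/(az_v)$.

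In both instances, $\Pi_v$ is an alignment whose parts are bundles of every set attached to $v$. A part of the root's partition contains a part of every $\Pi_v$. Hence $OPT\le K^L$.

**Theorem 1.** *In adversarial order, no randomized online algorithm for MHSB has a competitive ratio below $N(1-(1-1/N)^M)$.*

*Proof.* Take $a=N$ and $L=M$. For each internal node $v$, let $\Pi_v$ be a random alignment, and create one set whose bundles are its parts. The sets arrive by increasing height.

Suppose that a fraction $u$ of $E_v$ is not owned when the set of $v$ arrives. By Remark 1, the unowned fraction of each bundle has mean $u$ and variance at most $1/K$. The minimum over the $N$ bundles therefore has expectation at least $u-\varepsilon$, where $\varepsilon=\sqrt{N/K}$. After the step, the expected unowned fraction of $E_v$ is at most $u-(u-\varepsilon)/N$.

Let $u_j$ be the expected unowned fraction of all elements once the sets of height at most $j$ have been served. We obtain $u_j\le(1-1/N)u_{j-1}+\varepsilon/N$, so $u_M\le(1-1/N)^M+\varepsilon$. The expected cost is $NK^M(1-u_M)$, while $OPT\le K^M$. Let $K$ tend to infinity. □

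For random order we hide $\Pi_v$ among many alignments, so that the algorithm has to identify it anew at every height.

**Theorem 2.** *Let $h,L\ge1$ be integers with $N\ge4L(2h)^h$ and $M\ge(2h)^{2L-1}$. In random order, every randomized online algorithm for MHSB has competitive ratio at least $hL/50$. When $L=h\ge2$, this holds on instances of size $h^{O(h)}$.*

*Proof.* Put $a=8hL$, $B=a(2h)^h$ and $K=\lceil a^2\ln(2B)\rceil$.

At each internal node $v$, draw $(2h)^h$ independent random alignments. Give them *signatures* in $\{1,\dots,2h\}^h$ by a uniformly random bijection. Let $\Pi_v$ be the alignment with signature $(1,\dots,1)$. For $i=1,\dots,h$, the set $S_{v,i}$ consists of the parts of all alignments whose signature has $i$th coordinate 1. If $v$ has height $j$, the instance contains $(2h)^{2(L-j)}$ copies of $S_{v,i}$.

A set has at most $a(2h)^{h-1}\le N$ bundles. An element occurs in at most $h\sum_{j=1}^L(2h)^{2(L-j)}\le M$ sets. If $L=h$, then $K$ is polynomial in $h$, which gives the size bound.

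The *window* of $v$ starts with the first step that presents a set of $v$. It ends just before the first step that presents a set of a proper ancestor of $v$, or at the end of the input if $v$ is the root. It may be empty. Let $Y_v$ count the elements of $E_v$ bought in this window. The windows of the nodes above a given element are disjoint, so the total cost satisfies
$$ALG\ge\sum_vY_v .\tag{1}$$

Call $v$ *punctual* if each of its $h$ sets appears before any set of a proper ancestor. If $v$ has height $j$, its proper ancestors have at most $2h(2h)^{2(L-j-1)}$ copies in total. One of them precedes all copies of $S_{v,i}$ with probability at most $1/(2h)$. Thus $v$ is punctual with probability at least $1/2$.

Fix an arrival order in which $v$ is punctual. Fix also the random choices at all nodes other than $v$ and its ancestors. This determines the set $F$ owned when the window opens. Write $z=z_v$. We claim that
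$$|F\cap E_v|\le az/8\quad\Longrightarrow\quad\mathbf E[Y_v]\ge hz/24.\tag{2}$$

Call the family of alignments at $v$ *typical* if every part has at most $z/4$ elements in $F$, and any two parts of different alignments share at most $2z/a$ elements. There are at most $B^2$ such conditions. By Remark 1 and Hoeffding's inequality, each fails with probability at most $e^{-2K/a^2}$ (recall that $a\ge8$). So the family is typical with probability at least $1/2$.

At any moment, call an alignment *cheap* if at least half of one of its parts is owned. Suppose that the family is typical and that $h$ alignments are cheap. Then the number of elements of $E_v$ already bought in the window is at least
$$h\,\frac z4-\binom h2\frac{2z}a\ \ge\ \frac{hz}8 .$$

Consider the moment just before the first copy of $S_{v,i}$ arrives. The purchases so far are determined by the alignments and by the signature coordinates of those sets of $v$ that have already appeared. Given these data, each alignment has $i$th coordinate 1 with probability $1/(2h)$. Suppose fewer than $h$ alignments are cheap. Then with probability at least $1/2$ none of them contributes to $S_{v,i}$, and at least $z/2$ elements of $E_v$ must be bought. Summing over $i$ gives
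$$\mathbf E[Y_v]\ge\frac{hz}4\,\mathbf{Pr}[\text{typical and }Y_v<hz/8].$$
Also $\mathbf E[Y_v]\ge\frac{hz}8\mathbf{Pr}[Y_v\ge hz/8]$. The two probabilities add up to at least $1/2$, which proves (2).

Let $F^{\rm end}$ be the final solution. By (2) and Markov's inequality, without any conditioning,
$$\mathbf E[Y_v]\ge\frac{hz_v}{24}\Big(\frac12-\frac{8\,\mathbf E|F^{\rm end}\cap E_v|}{az_v}\Big).$$
Sum over the nodes of each height and use (1):
$$\mathbf E[ALG]\ge\frac{hL}{24}\Big(\frac{K^L}2-\frac{8\,\mathbf E[ALG]}a\Big)=\frac{hLK^L}{48}-\frac{\mathbf E[ALG]}{24}.$$
Hence $\mathbf E[ALG]\ge hLK^L/50$. □

## 3 Online algorithms

In Subsections 3.1 to 3.3, $C$ may be any monotone submodular function with $C(\emptyset)=0$. We call the costs of Section 1 *additive*. Put
$$C(X\mid F)=C(X\cup F)-C(F),\qquad r_F(S)=\min_{b\in S}C(b\mid F).$$
We call $r_F(S)$ the *residual cost* of $S$. It does not increase when $F$ grows.

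We assume $OPT>0$, since otherwise our algorithms pay nothing. The *sharing factor* of the instance is
$$\mu=\frac1{OPT}\sum_Sr_\emptyset(S).$$
Subadditivity and monotonicity give $1\le\mu\le m$.

### 3.1 Greedy algorithms

To serve a set $S$ *greedily* is to buy a bundle attaining $r_F(S)$, where $F$ is the set currently owned. The following facts are essentially known [2, 12] and are proved in the Appendix.

**Proposition 1.** *In any order, serving all sets greedily is $\mu$-competitive. For additive costs we have $\mu\le M$, and there is also a deterministic $N$-competitive algorithm.*

From now on the order $S_1,\dots,S_m$ is random. For a given algorithm, let $F_t$ be the set owned after step $t$, with $F_0=\emptyset$. Put
$$\rho_t=\mathbf E[r_{F_{t-1}}(S_t)]\quad(t\le m),\qquad\rho_{m+1}=0.$$
Given the first $t-1$ steps, the remaining sets are in uniformly random order. Hence $\mathbf E[r_{F_{t-1}}(S_u)]=\rho_t$ for all $t\le u\le m$. It follows that
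$$\frac{\mu\,OPT}m=\rho_1\ge\rho_2\ge\dots\ge\rho_{m+1}.\tag{3}$$

### 3.2 A reduction to the offline problem

Let $\mathcal A$ be an offline algorithm that is $\alpha$-approximate, possibly in expectation, on every subcollection of the input. The algorithm DOUBLING cuts the input into blocks of lengths $1,2,4,\dots$ It serves each set greedily. At the end of each complete block, it also buys the solution that $\mathcal A$ returns for that block.

We must show that this purchase helps with sets that have not been seen. The tool is a short description of a solution.

Fix a number $Q\ge2$ and a weight $w(S)\ge0$ for each set. A set $S$ is *eligible at level* $\ell\in\mathbb Z$ if
$$2^\ell<w(S)\le Q2^\ell .$$
A *description* $D$ over a collection $\mathcal U$ specifies, for each level $\ell$ and each $S\in\mathcal U$ eligible at $\ell$, either nothing or one bundle of $S$. Such a bundle is an *entry* of level $\ell$. We use the following notation.

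- $D_\ell$ is the part of $D$ at level $\ell$.
- $X_\ell(D)$ is the union of the entries of level at least $\ell$, and $X(D)$ is the union of all entries.
- $D$ *misses* a set $S$ (not necessarily in $\mathcal U$) at level $\ell$ if $r_{X_\ell(D)}(S)>2^\ell$.

Let $P_\ell$ be the distribution of $D_\ell$ in which each eligible set independently receives an entry with probability $1/512$, the entry being a uniformly random bundle of the set. The *length* of $D$ is
$$\|D\|=\sum_\ell2^\ell\log\frac1{P_\ell(D_\ell)} .$$

Now let $O$ hit all sets of a collection $\mathcal T\subseteq\mathcal U$. Fix a bundle $b(S)\subseteq O$ in each $S\in\mathcal T$, and fix an order on the sets. We *extract* a description as follows.

> Start with $X=\emptyset$. Scan the levels downwards. At level $\ell$, scan the eligible sets $S\in\mathcal T$ in the fixed order. If $C(b(S)\mid X)>2^\ell$, make $b(S)$ an entry of level $\ell$ and add its elements to $X$.

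**Lemma 1.** *The extracted description $D$ has the following properties.*

1. *It misses no set of $\mathcal T$ at a level where that set is eligible.*
2. *We have $X(D)\subseteq O$, and the sets with an entry have total weight at most $Q\,C(O)$.*
3. *We have $\|D\|\le\frac1{128}\sum_{S\in\mathcal U}w(S)+C(O)\log(512N)$.*
4. *Deleting from $\mathcal T$ a set with no entry does not change the entries.*

We prove the lemma after the theorem.

**Theorem 3.** *In random order, DOUBLING is $O(\alpha\log N\,(1+\log\mu))$-competitive. It runs in polynomial time if $\mathcal A$ does and $C$ can be evaluated in polynomial time.*

*Proof.* Block $p\ge0$ starts at step $2^p$. Its expected greedy cost is at most $y_p=2^p\rho_{2^p}$. We claim that, if block $p+1$ is complete, then
$$y_{p+1}\le\tfrac38\,y_p+8\alpha\,OPT\log(512N).\tag{4}$$

Let $F$ and $F'$ be the sets owned at the start and at the end of block $p$. Take $w=r_F$ and $Q=16$. Let $\mathcal T$ be the block, let $\mathcal T'$ consist of the next $2^p$ sets, and put $\mathcal U=\mathcal T\cup\mathcal T'$. Let $D$ be the description over $\mathcal U$ extracted from $\mathcal T$ and from the solution returned by $\mathcal A$.

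Condition on the history before the block and on the unordered collection $\mathcal U$. Then $\mathcal T$ is a uniformly random half of $\mathcal U$. Fix a level $\ell$. For a partial description $d=(d_j)_{j\ge\ell}$, put $P(d)=\prod_{j\ge\ell}P_j(d_j)$. Let $\varphi_\ell(d)$ be the number of sets of $\mathcal U$ that are eligible at $\ell$ and missed by $d$ at $\ell$. The probability that none of these sets lies in $\mathcal T$ is at most $2^{-\varphi_\ell(d)}$. By Lemma 1(1), this event always occurs for $d=D_{\ge\ell}$. Therefore
$$\mathbf E\big[P(D_{\ge\ell})\,2^{\varphi_\ell(D_{\ge\ell})}\big]\le\sum_dP(d)=1 .$$
Jensen's inequality gives $\mathbf E[\varphi_\ell(D_{\ge\ell})]\le\mathbf E[\log(1/P(D_{\ge\ell}))]$. Multiply by $2^\ell$, sum over $\ell$, and remove the conditioning. With Lemma 1(3) we get
$$\mathbf E\sum_\ell2^\ell\varphi_\ell(D_{\ge\ell})\le2\,\mathbf E\|D\|\le\frac{y_p}{32}+2\alpha\,OPT\log(512N).\tag{5}$$

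Take $S\in\mathcal T'$ with $r_{F'}(S)>w(S)/8$. Choose $\ell$ with $2^\ell<r_{F'}(S)\le2^{\ell+1}$. Then $S$ is eligible at $\ell$. It is also missed at $\ell$, because $X(D)\subseteq F'$. Thus
$$\sum_{S\in\mathcal T'}r_{F'}(S)\le\frac18\sum_{S\in\mathcal T'}w(S)+2\sum_\ell2^\ell\varphi_\ell(D_{\ge\ell}).$$
The left side has expectation $y_{p+1}/2$, and the first term on the right has expectation $y_p/8$. Now (4) follows from (5).

Let $p_0$ be the largest integer with $2^{p_0}\le m/\mu$. By (3), a block $p\le p_0$ has $y_p\le OPT$. Its total expected cost is at most $(1+\alpha)2^p\rho_1$, so these blocks together cost at most $2(1+\alpha)OPT$.

By (4), every complete block has $y_p\le13\alpha\,OPT\log(512N)$. An incomplete last block has $y_p\le2y_{p-1}$. Each call to $\mathcal A$ costs at most $\alpha\,OPT$ in expectation, and there are at most $1+\log\mu$ blocks after block $p_0$. □

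#### Proof of Lemma 1

*Proof.* Just after $S$ is scanned at level $\ell$, we have $C(b(S)\mid X)\le2^\ell$ and $X\subseteq X_\ell(D)$. This gives (1). Property (4) holds because a set with no entry never changes $X$.

The set $X$ stays inside $O$, and an entry of level $\ell$ raises $C(X)$ by more than $2^\ell$. If $k_\ell$ is the number of entries of level $\ell$, it follows that $\sum_\ell2^\ell k_\ell\le C(O)$. Eligibility then gives (2).

Let $n_\ell$ be the number of sets of $\mathcal U$ eligible at $\ell$. Then $\sum_\ell2^\ell n_\ell\le2\sum_{S\in\mathcal U}w(S)$. Since $\log(512/511)\le1/256$,
$$\log\frac1{P_\ell(D_\ell)}\le\frac{n_\ell}{256}+k_\ell\log(512N).$$
Multiplying by $2^\ell$ and summing gives (3). □

### 3.3 The main algorithm

The analysis of DOUBLING pays for a whole description in every block. To do better, we keep a probability distribution on descriptions and refine it over a much longer period. The learning rate has to depend on the level.

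Fix an integer $q\ge4$, and let $H$ be a real function on the descriptions over some collection. View a description as the sequence of its parts $D_\ell$, from the highest level down, omitting levels with no eligible set. We define a value for every prefix. A complete description has value $V_H(D)=H(D)$. If the level that follows a prefix $d$ is $\ell$, then
$$V_H(d)=-2^\ell\log_q\sum_xP_\ell(x)\,q^{-V_H(dx)/2^\ell}.\tag{6}$$
Write $V(H)$ for the value of the empty prefix, so that $V(0)=0$. Let $G_H$ be the distribution on descriptions that extends $d$ by $x$ with probability
$$P_\ell(x)\,q^{(V_H(d)-V_H(dx))/2^\ell}.$$

**Lemma 2.** *For all functions $H$ and $g$ on descriptions:*

1. *$V(H)\le H(D)+\|D\|/\log q$ for every $D$.*
2. *$V(H+g)-V(H)\ge\mathbf E_{D\sim G_{H+g}}[g(D)]$.*
3. *If $g$ depends only on the levels at least $\ell$, then*
$$V(H+g)-V(H)\ge-2^\ell\log_q\mathbf E_{D\sim G_H}\big[q^{-g(D)/2^\ell}\big].$$

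The algorithm LEARNING uses $Q=32q$. It works in phases $p=1,2,\dots$ until the input ends. In phase $p$, put $k=q^p$ and $\pi=q/k$. The weights are $w=r_F$, where $F$ is the set owned at the start of the phase.

> **Observation.** Serve the next $k$ sets greedily, and call their collection $\mathcal T$. Let $H$ be the zero function on descriptions over $\mathcal T$.
>
> **Learning.** For each of the next $Qk$ sets $S_t$:
>
> (a) Add the function $D\mapsto\pi\,C(X(D))$ to $H$.
>
> (b) With probability $\pi$, draw $D$ from $G_H$ and buy $X(D)$.
>
> (c) Serve $S_t$ greedily.
>
> (d) Let $r_t=r_{F_{t-1}}(S_t)$. If $r_t=0$, put $g_t=0$. Otherwise choose $\ell$ with $r_t/4<2^\ell\le r_t/2$. Put $g_t(D)=2^\ell$ if $D$ misses $S_t$ at level $\ell$, and $g_t(D)=0$ if not. Add $g_t$ to $H$.

**Theorem 4.** *In random order, LEARNING is $O\big((q^2+\log_qN)(1+\log_q\mu)\big)$-competitive. For $N\ge4$ and $q=\max\{4,\lceil(\log N)^{1/4}\rceil\}$, the ratio is $O(\Phi(N,\mu))$. This is $O(\Phi(N,M))$ for additive costs and $O(\Phi(N,m))$ for monotone submodular costs.*

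*Proof.* Consider a phase. Let $\rho$ be the value of $\rho_t$ at its first step, and put
$$y=k\rho,\qquad\Lambda=Q^2+\log_q(512N).$$
The observation steps cost at most $y$ in expectation. Below, sums over $t$ range over the learning steps of the phase. There are at most $Qk$ of them, and their number is determined by $m$. If there are none, the cost bounds (11) and (12) below are immediate, so suppose there is at least one.

Let $W$ be the expected cost of the purchases in line (b). Let $\Delta_t\ge0$ be the increase of $V(H)$ in line (d), and let $Z$ be the expected final value of $V(H)$. By Lemma 2(2), the increase of $V(H)$ in line (a) pays for the expected cost of line (b). So
$$W+\sum_t\mathbf E[\Delta_t]\le Z.\tag{7}$$

*Step 1: each set makes us learn or cover.* Let $G$ be the distribution used in line (b) of step $t$, and put
$$\gamma_t=r_t-\mathbf E_{D\sim G}\big[r_{F_{t-1}\cup X(D)}(S_t)\big]\ge0.$$
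Suppose $r_t>0$, and let $\ell$ be the level of line (d). Let $\theta$ be the probability that $D\sim G$ does not miss $S_t$ at level $\ell$.

If $\theta>1/q$, then $\gamma_t\ge\theta r_t/2\ge r_t/(2q)$. If $\theta\le1/q$, then Lemma 2(3) gives
$$\Delta_t\ge-2^\ell\log_q(2/q)\ge2^{\ell-1}\ge r_t/8.$$
In all cases,
$$r_t\le8\Delta_t+2q\gamma_t.\tag{8}$$

Let $F'$ be the set owned after line (b). It is computed without looking at $S_t$. Hence, for $t<m$,
$$\rho_{t+1}\le\mathbf E[r_{F'}(S_{t+1})]=\mathbf E[r_{F'}(S_t)]=\rho_t-\pi\,\mathbf E[\gamma_t].$$
The inequality between the two ends also holds for $t=m$, since $\rho_{m+1}=0$. Summing gives $\sum_t\mathbf E[\gamma_t]\le\rho/\pi=y/q$. Together with (7) and (8), this yields
$$W+\sum_t\rho_t\le8Z+2y.\tag{9}$$

*Step 2: a good description exists.* Fix an optimal solution $O$ of the whole instance, a bundle $b(S)\subseteq O$ in every set, and an order on the sets. These choices do not depend on the arrival order. Let $D^*$ be the description extracted from $\mathcal T$ with these data. Call $S_t$ *exceptional* if it receives an entry when the extraction is run on $\mathcal T\cup\{S_t\}$.

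The level $\ell$ of line (d) satisfies $2^\ell\le r_t/2\le w(S_t)/2$. If $S_t$ is not eligible at $\ell$, then $2^\ell<w(S_t)/Q$. If it is eligible and not exceptional, then $D^*$ does not miss it, by Lemma 1(1) and (4). Therefore
$$g_t(D^*)\le\frac{w(S_t)}Q+\frac{w(S_t)}2\,\mathbf 1[S_t\text{ is exceptional}].$$

Condition on the history before the phase and on the unordered collection $\mathcal T\cup\{S_t\}$. This fixes the weights and the extraction on that collection, while $S_t$ is uniform among its $k+1$ members. By Lemma 1(2), and since $\mathbf E[w(S_t)]=\rho$,
$$\mathbf E[g_t(D^*)]\le\frac\rho Q+\frac{Q\,OPT}{2(k+1)}.$$
Apply Lemma 2(1) to $D^*$, and use Lemma 1(2) and (3):
$$Z\le Qk\Big(\pi\,OPT+\frac\rho Q+\frac{Q\,OPT}{2k}\Big)+\frac{y/128+OPT\log(512N)}{\log q}\le2y+\Lambda\,OPT.\tag{10}$$
By (9) and (10),
$$W+\sum_t\rho_t\le18y+8\Lambda\,OPT.\tag{11}$$

We need a second bound for the early phases. Apply Lemma 2(1) to the description with no entries. Since $g_t\le r_t/2$, we get $W\le Z\le Qy/2+y/256$. By (3), the expected cost of the whole phase is then at most
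$$2(Q+1)y.\tag{12}$$

*Step 3: summing over the phases.* Write $y_p$ for the value of $y$ in phase $p$. If phase $p+1$ is reached, then phase $p$ has $Qk$ learning steps. By (3) and (11),
$$y_{p+1}\le\frac{qk}{Qk}\sum_t\rho_t\le\frac{18y_p+8\Lambda\,OPT}{32}.\tag{13}$$

Let $p_0\ge1$ be the least integer with $q^{p_0}>m/\mu$. By (3) and (12), the phases before $p_0$ cost at most $\frac83(Q+1)OPT\le\Lambda\,OPT$ in total.

If phase $p_0$ is reached, then $y_{p_0}\le q\,OPT\le\Lambda\,OPT$. By (13), $y_p\le\Lambda\,OPT$ in all later phases. By (11), each of these phases costs at most $27\Lambda\,OPT$, observation included. Phase $p$ is reached only if $q^{p-1}\le m<\mu q^{p_0}$, so there are at most $2+\log_q\mu$ of them.

The total expected cost is at most $\Lambda(55+27\log_q\mu)\,OPT$. For the stated choice of $q$, we have $\log q=\Theta(\log\log N)$ and $\Lambda=O(\log N/\log\log N)$. □

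#### Proof of Lemma 2

*Proof.* Keeping a single term of the sum in (6) gives
$$V_H(d)\le V_H(dx)+2^\ell\log_q(1/P_\ell(x)).$$
Applying this along $D$ proves (1).

Put $\delta(d)=V_{H+g}(d)-V_H(d)$. Let $j$ be the level that follows $d$, and let $x$ denote the random extension of $d$. From (6),
$$q^{\delta(d)/2^j}=\mathbf E_{G_{H+g}}\big[q^{\delta(dx)/2^j}\big],\qquad q^{-\delta(d)/2^j}=\mathbf E_{G_H}\big[q^{-\delta(dx)/2^j}\big].$$
The first identity and Jensen's inequality give $\delta(d)\ge\mathbf E_{G_{H+g}}[\delta(dx)]$. On complete descriptions $\delta=g$, so (2) follows by induction.

For (3), note that $\delta=g$ on every prefix containing all the levels at least $\ell$. For a shorter prefix we have $j\ge\ell$. Raise the second identity to the power $2^{j-\ell}\ge1$ and apply Jensen's inequality:
$$q^{-\delta(d)/2^\ell}\le\mathbf E_{G_H}\big[q^{-\delta(dx)/2^\ell}\big].$$
Induction gives (3). □

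### 3.4 Tightness

**Theorem 5.** *Consider MHSB with additive costs, and randomized online algorithms with unrestricted running time. For $N\ge4$ and $M\ge2$, the optimal competitive ratio is*

1. *$\Theta(\min\{N,M\})$ in adversarial order;*
2. *$\Theta(\min\{M,\Phi(N,M)\})$ in random order, if $M\le2^{\sqrt N}$;*
3. *$\Theta(N)$ in random order, if $M\ge2^N$.*

*On instances of size at most $s$, the optimal ratio in random order is $\Theta((\log s/\log\log s)^2)$.*

*Proof.* The upper bounds come from Proposition 1 and Theorem 4. For the last statement we take $N=M=s$.

The lower bound in (1) is Theorem 1. In (2) and (3) we may assume $N\ge64$, since otherwise the claimed ratios are bounded.

For (2), let $h\ge1$ be the largest integer with $(2h)^h\le\sqrt N/4$ and $2h\le M$. Let $L\ge1$ be the largest integer with $(2h)^{2L-1}\le M$. Then $L\le\log M\le\sqrt N$, so Theorem 2 applies. If $2(h+1)>M$, then $hL=\Omega(M)$. Otherwise $h=\Theta(\log N/\log\log N)$ and $L=\Omega(1+\log M/\log\log N)$, so $hL=\Omega(\Phi(N,M))$.

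For (3), apply Theorem 2 with $h=1$ and $L=\lfloor N/8\rfloor$. For the last statement, apply it with $L=h=\lfloor c\log s/\log\log s\rfloor$, where $c>0$ is a small constant. □

## 4 About MQO, cost allocation and MIN $k$-SAT

MQO is MHSB in another vocabulary, so Theorem 5 applies to it directly. The upper bounds also cover a workload of $m$ queries drawn independently from an unknown distribution. Indeed, given the multiset of queries, their order is uniformly random. LEARNING then has expected cost $O(\Phi(N,m))\,\mathbf E[OPT]$.

Theorem 3 gives efficient algorithms for special cases that are well approximable offline. One example is MONOTONE SUBMODULAR COST ALLOCATION. Here $m$ items must be partitioned into parts $A_1,\dots,A_k$ so as to minimize $\sum_if_i(A_i)$. Each $f_i$ is monotone submodular, vanishes on the empty set, and is given by a value oracle. The problem has a polynomial-time $O(\log m)$-approximation [4, 16].

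**Corollary 1.** *If the items arrive in random order and must be assigned irrevocably, this problem has a polynomial-time $O(\log k\log^2m)$-competitive algorithm.*

*Proof.* Take the pairs $(j,i)$ as elements, with $C(X)=\sum_if_i(\{j:(j,i)\in X\})$. Item $j$ becomes the set of the $k$ singletons $\{(j,i)\}$. Run DOUBLING, and assign each item according to the bundle chosen in its greedy step. By monotonicity, the assignment costs no more than the elements bought. Apply Theorem 3 with $N=k$ and $\mu\le m$. □

Finally, consider MIN $k$-SAT in which each variable arrives with the list of its occurrences and must be assigned at once.

**Corollary 2.** *In adversarial order, no randomized algorithm for this problem has a ratio below $2(1-2^{-k})$.*

*Proof.* Take the instance of Theorem 1 with $N=2$ and $M=k$. Each element lies in exactly one bundle of each of $k$ sets. Read the sets as variables, their two bundles as the two literals, and the elements as clauses. The cost of a choice of bundles is then the number of satisfied clauses. □

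## 5 Concluding remarks

The quantity $N(1-(1-1/N)^M)$ limits both the linear program of [2] and all online algorithms in adversarial order. In random order, ignorance of the future costs only a polylogarithmic factor, however the bundles overlap.

Three questions remain open here. For $2^{\sqrt N}<M<2^N$, Theorem 5 does not give the random-order ratio. In adversarial order, we know the ratio only up to a factor $e/(e-1)$. Finally, DOUBLING with an exact offline solver has a guarantee within $O((\log\log N)^2)$ of $\Phi(N,M)$, and we do not know whether a polynomial-time reduction to the offline problem can avoid this loss.

## Appendix

### Proof of Proposition 1

*Proof.* Serving $S$ greedily costs at most $r_\emptyset(S)$, so the total is at most $\mu\,OPT$.

Now let the costs be additive. Fix an optimal solution $O$ and a bundle $b(S)\subseteq O$ in each set. An element of $O$ lies in at most $M$ of these bundles. Hence $\sum_Sr_\emptyset(S)\le\sum_SC(b(S))\le M\cdot OPT$.

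For the ratio $N$, we pay for elements gradually, and buy an element once it is fully paid. While the current set is not hit, each of its bundles pays at rate 1 towards one of its unbought elements. Money is spent at rate at most $N$, and the bundle $b(S)$ sends money at rate 1 to elements of $O$. These elements can absorb at most $OPT$ in total. So the algorithm spends at most $N\cdot OPT$. □
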